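\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\ddim}{ddim}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\vol}{vol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dif}{\mathop{}\!\mathrm{d}}
\let\epsilon\varepsilon

\title{Dimension Reduction to the Doubling Dimension\\ for Every Shift-Invariant Kernel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random Fourier features preserve the kernel distance with small relative error for analytic kernels, and fail to do so for rough ones. Cheng, Jiang, Wei and Wei (ICLR'23), who proved this, raised the problem of dimension reduction for general shift-invariant kernels. We determine the dimension needed for every such kernel, up to a factor $\tilde O(\epsilon^{-2})$. If a convex set has doubling dimension $k$ under the kernel distance, then a single map into $O(\epsilon^{-2}k\log^7(k/\epsilon))$ dimensions preserves the distance between \emph{all} of its pairs of points within $1\pm\epsilon$. The bound does not depend on the number of data points or their precision, and it assumes no smoothness, radial symmetry or decay. Every kernel needs $\Omega(k)$ dimensions, and the factor $\epsilon^{-2}$ is necessary in the worst case, up to a logarithm. Thus the Lang--Plaut problem, recently answered negatively for general subsets of Hilbert space, has a nearly optimal positive answer for translation-invariant distances on $\R^d$. We also give maps that are fast to evaluate, including a data-oblivious Johnson--Lindenstrauss map for every shift-invariant kernel on finite-precision inputs.
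\end{abstract}

\section{Introduction}

We ask how many coordinates it takes to represent a kernel distance with small \emph{relative} error. Throughout, a shift-invariant kernel is a continuous positive definite function $K:\R^d\to\R$ with $K(0)=1$. It has a feature mapping $\varphi$ into a Hilbert space with $\langle\varphi(x),\varphi(y)\rangle=K(x-y)$, and its kernel distance is
\[
\dist_K(x,y)=\|\varphi(x)-\varphi(y)\|=\sqrt{2-2K(x-y)}.
\]
For $X\subseteq\R^d$, we call $f:X\to\R^D$ an \emph{$\epsilon$-embedding} if
\begin{equation}\label{eq:goal}
\|f(x)-f(y)\|\in(1\pm\epsilon)\cdot\dist_K(x,y)
\end{equation}
for all $x,y\in X$. An $\epsilon$-embedding of the whole input domain is data-oblivious in a strong sense. It works for every data set, of any size, even one chosen after seeing $f$. It thereby turns kernel clustering, matching and nearest neighbor search into Euclidean problems.

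The standard candidate for $f$ is the random Fourier features (RFF) map of Rahimi and Recht~\cite{RR07}. Chen and Phillips~\cite{CP17} gave relative error bounds for it in the Gaussian case. Cheng, Jiang, Wei and Wei~\cite{CJWW23} treated analytic kernels, and showed that RFF fails for the Laplacian kernel $\exp(-\|x\|_1)$. For that kernel they built a different map, which preserves each fixed pair of finite-precision inputs with high probability, and they left general shift-invariant kernels open. Very recently, Dutta and Dutta~\cite{DD26} showed that, for Gaussian scale mixtures, RFF gives $\epsilon$-embeddings of compact manifolds exactly when the mixing measure has a finite mean.

There is one evident obstruction to any method. The \emph{doubling dimension} $\ddim_K(X)$ is the least $k$ such that, for every $r>0$, each subset of $X$ of $\dist_K$-diameter at most $r$ is a union of at most $2^k$ sets of diameter at most $r/2$. A volume argument shows that $\Omega(\ddim_K(X))$ dimensions are needed. Lang and Plaut~\cite{LP01} (see also~\cite{GKL03}) asked whether a subset of Hilbert space of finite doubling dimension always has a bi-Lipschitz embedding into some $\R^D$. The answer was recently shown to be negative~\cite{OAI26}. We prove that for shift-invariant kernels on convex domains, the doubling dimension is nevertheless the only obstruction, even at distortion $1+\epsilon$.

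\subsection{Our Contributions}

\paragraph{Lower Bounds.}
We first record what one can hope for. Items (i) and (ii) below follow from standard arguments. Item (iii) shows that changing the sampling distribution cannot repair RFF. A \emph{weighted Fourier map} is a map $x\mapsto(b_ie^{\ii\langle\omega_i,x\rangle})_{i\le m}$ with arbitrary amplitudes $b_i>0$ and frequencies $\omega_i$.

\begin{theorem}[Lower bounds]\label{thm:lb}
Let $\epsilon>0$ be smaller than a suitable absolute constant.
\begin{enumerate}
\item[(i)] For every $K$ and $X$, an $\epsilon$-embedding has dimension $D\ge\ddim_K(X)/5$.
\item[(ii)] For the Laplacian kernel on $X=[0,\Delta]^d$ with $\Delta\ge d\epsilon^{-4}$, it has dimension $D=\Omega\big(\frac{\ddim_K(X)}{\epsilon^2\log(1/\epsilon)}\big)$.
\item[(iii)] For the Laplacian kernel on $[0,1]$, a weighted Fourier map that satisfies \eqref{eq:goal} whenever $\dist_K(x,y)\ge\gamma$ has $\Omega(\log(1/\gamma))$ frequencies. In particular, no weighted Fourier map is an $\epsilon$-embedding.
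\end{enumerate}
\end{theorem}

\paragraph{Upper Bounds.}
Our main result matches (i) for every kernel when $\epsilon$ is fixed, and matches (ii), up to logarithmic factors.

\begin{theorem}[Upper bound]\label{thm:main}
Let $K$ be any shift-invariant kernel on $\R^d$, and let $X\subseteq\R^d$ be convex with $\ddim_K(X)\le k$, where $k\ge2$. For every $0<\epsilon\le1/2$ there is an $\epsilon$-embedding $f:X\to\R^D$ with
\[
D=O\big(\epsilon^{-2}\,k\log^7(k/\epsilon)\big).
\]
The hidden constant is absolute.
\end{theorem}

For example, the Laplacian kernel on $[0,\Delta]^d$ has $k=O(d\log(2+d\Delta))$; see Section~\ref{sec:lb}. The theorem applies equally to kernels that oscillate, or whose smoothness changes with the direction and the scale. Some hypothesis on $X$ is needed. Indeed, a finite Euclidean set, once scaled down, is almost isometric to itself under a Gaussian kernel distance, so the same statement for all sets $X$ would contradict~\cite{OAI26} by compactness.

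\begin{corollary}[Translation-invariant Lang--Plaut problem]\label{cor:lp}
Let $\varrho$ be a continuous translation-invariant metric on $\R^d$ that is isometric to a subset of Hilbert space and has doubling dimension at most $k$, where $k\ge2$. For $0<\epsilon\le1/2$, the space $(\R^d,\varrho)$ embeds with distortion $1+\epsilon$ into a Euclidean space of dimension $O(\epsilon^{-2}k\log^7(k/\epsilon))$.
\end{corollary}

The proof has two parts. We first replace the spectral measure of $K$ by infinitely many \emph{layers}, each with $\tilde O(k/\epsilon^2)$ Fourier features of roughly equal amplitude. By Theorem~\ref{thm:lb}(iii), the number of layers cannot be bounded, so they must share coordinates. The difficulty is that a coarse layer keeps contributing to the distance at all finer scales, and errors may pile up over unboundedly many layers. We show that, at any given scale, all coarser layers together move along a subspace of dimension $O(k\log k)$. The next layer is placed in a moving frame normal to the image of this subspace. The resulting error in each direction is charged to the length that \emph{the same direction} gained in recent layers, and these charges are summable.

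\paragraph{Going beyond Existence.}
If distances below some resolution $\gamma$ may be ignored, the moving frames have a closed form. The cost in dimension is a power of $\log\log(1/\gamma)$, in contrast to the $\log(1/\gamma)$ of Theorem~\ref{thm:lb}(iii). Running times count real arithmetic operations, sines and cosines.

\begin{theorem}[Nested Fourier features]\label{thm:explicit}
In the setting of Theorem~\ref{thm:main}, let $X$ be bounded, let $0<\gamma\le1/2$, and put $J=\lceil\log_2(1/\gamma)\rceil$. There is a trigonometric polynomial $f:\R^d\to\R^D$ with $D=O(\epsilon^{-2}k\log^7(kJ/\epsilon))$ that satisfies \eqref{eq:goal} for all $x,y\in X$ with $\dist_K(x,y)\ge\gamma$. It can be evaluated in time $O(JD^2)$.
\end{theorem}

Our sampling scores also give the kind of map that~\cite{CJWW23} obtained for the Laplacian kernel. It now exists for all kernels, with the Johnson--Lindenstrauss dimension and with bounds that do not depend on the kernel. After rescaling, finite-precision inputs form a grid.

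\begin{theorem}[Oblivious dimension reduction for all kernels]\label{thm:jl}
For every shift-invariant kernel $K$, integer $N\ge1$ and $0<\epsilon,\delta\le1/2$, there is a random map $f:\{0,\dots,N\}^d\to\R^D$ with $D=O(\epsilon^{-2}\log(1/\delta))$ such that each pair $x,y$ satisfies \eqref{eq:goal} with probability at least $1-\delta$. It can be evaluated in time $\poly(d,\log N,\epsilon^{-1},\log\delta^{-1})$.
\end{theorem}

These maps use tables of frequencies and matrices that depend on the kernel and the domain, but not on the data. We bound the time to evaluate the maps. We do not claim that the tables can be computed efficiently for an arbitrary kernel.

\subsection{Related Work}

Non-uniform sampling of Fourier features has been studied for spectral approximation~\cite{AKM17,EMM20}, and near-linear time features with additive error were recently obtained in~\cite{MSW26}. For the smooth radial kernels that it covers, the bound of~\cite{DD26} can be sharper than ours, and it also applies to manifolds.

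On a finite abelian group $G$, finding a short weighted Fourier map is the problem of sparsifying a Cayley graph~\cite{KPS24}. Basu, Kothari, Meka and Tudose~\cite{BKMT26} recently obtained sparsifiers of the optimal size, of order $\log|G|$ for fixed $\epsilon$. The sampling step in Theorem~\ref{thm:jl} is a grid analogue of such results. Theorem~\ref{thm:main} is not of this type, since no finite set of frequencies suffices for it.

Embeddings whose dimension depends only on the doubling dimension are known for \emph{snowflakes} $\varrho^\alpha$, $\alpha<1$. They go back to Kahane~\cite{Kah81} and Assouad~\cite{Ass83}. For snowflakes of Euclidean metrics, distortion $1+\epsilon$ was achieved in~\cite{GK11,BRS11}. A kernel distance need not be a snowflake, since it may have rectifiable curves. Tao~\cite{Tao21} embedded snowflakes of the Heisenberg group into bounded dimension with optimal distortion, by making each scale orthogonal to the derivative of the previous ones.

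We borrow several ideas. Adding oscillations in a normal frame is due to Nash~\cite{Nash54}, and smoothing to avoid a loss of derivatives is standard in that theory~\cite{CDS12}. Splitting the scales into residue classes is from~\cite{Ass83}. Our packing bound adapts the shifting proof of the dual Sudakov inequality~\cite{LT91}, which was used for sparsification in~\cite{JLLS23}. The chaining step follows Rudelson~\cite{Rud99}, and sampling by leverage scores is as in~\cite{SS11}.

\section{Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for Euclidean and operator norms, and identify $\C^m$ with $\R^{2m}$. The letter $C$ denotes absolute constants that may change from line to line.

\paragraph{Frequencies.}
By Bochner's theorem, $K$ is the Fourier transform of a probability measure $\mu$ on $\R^d$. Put $h_\omega(x)=|1-e^{\ii\langle\omega,x\rangle}|$, and let $\theta_\omega(x)\in(-\pi,\pi]$ be $\langle\omega,x\rangle$ reduced modulo $2\pi$. Then
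\begin{equation}\label{eq:htheta}
h_\omega\le|\theta_\omega|\le\tfrac\pi2h_\omega,\qquad (1-h_\omega^2)\,\theta_\omega^2\le h_\omega^2 .
\end{equation}
For a finite measure $\lambda$ on frequencies, let
\[
\psi_\lambda(x)=\int h_\omega(x)^2\dif\lambda(\omega),\qquad q_\lambda(x)=\int\theta_\omega(x)^2\dif\lambda(\omega).
\]
Write $\psi=\psi_\mu$ and $|x|_K=\sqrt{\psi(x)}$, so that $\dist_K(x,y)=|x-y|_K$. Both $h_\omega$ and $|\cdot|_K$ are even and subadditive. Integrating $(1-\cos\langle\omega,x\rangle)(1-\cos\langle\omega,y\rangle)\ge0$ gives
\begin{equation}\label{eq:par}
\psi(x+y)+\psi(x-y)\le2\psi(x)+2\psi(y).
\end{equation}

\paragraph{Domains.}
We work with two kinds of domain $X$, each inside a group $G$.
\begin{itemize}
\item \emph{Convex case:} $G=\R^d$, the set $X$ is bounded and convex with nonempty interior, and the support of $\mu$ spans $\R^d$.
\item \emph{Grid case:} $G=\Z^d$ and $X=\{0,\dots,N\}^d$.
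\end{itemize}
Any bounded convex set on which $\dist_K\not\equiv0$ reduces to the convex case. To see this, restrict $K$ to the span of $X-X$, and then project orthogonally onto the span of the support of the new spectral measure. Neither step changes a kernel distance.

In the convex case, choose $R$ so that the form $\int_{\|\omega\|\le R}\langle\omega,x\rangle^2\dif\mu$ is positive definite. Then, for some $c_K>0$,
\begin{equation}\label{eq:nondeg}
|x|_K\ge c_K\|x\|\qquad\text{whenever }\|x\|\le1/R.
\end{equation}
So $X$ contains $\Omega_{K,X}(2^{nd})$ points at mutual kernel distance more than $2^{1-n}$. It is also a union of at most $2^{n\ddim_K(X)}$ sets of diameter at most $2^{1-n}$. Letting $n\to\infty$ gives $d\le\ddim_K(X)$.

In both cases we fix $k\ge\max\{2,d,\ddim_K(X)\}$. The doubling hypothesis enters only through the next lemma.

\begin{lemma}\label{lem:cover}
There is a norm $\|\cdot\|_X$ on $\R^d$ such that $X-X\subseteq T:=\{x\in G:\|x\|_X\le1\}$ and the following holds. For $r>0$, put
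\[
\|x\|_{(r)}=\max\{\|x\|_X,\ |x|_K/r\},\qquad B_r=\{x\in G:\|x\|_{(r)}\le1\}.
\]
For every $s\ge1$, the set $\{x\in G:\|x\|_{(r)}\le s\}$ is a union of at most $(9ks)^{2k}$ sets of $\|\cdot\|_{(r)}$-diameter at most $1/2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cover}.
\end{proof}

\paragraph{Leverage Scores.}
Consider a space of bounded measurable functions, of dimension at most $\kappa$, on a finite measure space $(\Omega,\lambda)$. Outside a single null set, every function in it has the form $g(\omega)=\langle c_g,e(\omega)\rangle$, where $\int ee^\top\dif\lambda=I$. The \emph{leverage score} $\ell(\omega)=\|e(\omega)\|^2$ satisfies
\begin{equation}\label{eq:lev}
\int\ell\dif\lambda\le\kappa,\qquad g(\omega)^2\le\ell(\omega)\int g^2\dif\lambda .
\end{equation}

\begin{fact}[Matrix Chernoff bound~\cite{Tro12}]\label{fact:chernoff}
Let $A_i$ be independent positive semidefinite matrices of order at most $\kappa$ with $\sum_i\E A_i=I$. Suppose that each one is deterministic or has norm at most $\beta^2$. Then $\Pr[\|\sum_iA_i-I\|>\epsilon]\le2\kappa\exp(-\epsilon^2/(3\beta^2))$ for $0<\epsilon<1$.
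\end{fact}

\paragraph{Parameters.}
It suffices to prove our upper bounds with error $C\epsilon$, for $\epsilon$ below a small absolute constant. We use
\[
\kappa=\lceil C_1k\log k\rceil,\qquad m=\lceil C_2\kappa L^6\epsilon^{-2}\rceil,\qquad \Gamma=2^L,
\]
where $L$ is any integer with $L\ge C_3\log(k/\epsilon)$. The absolute constants $C_1,C_2,C_3$ are chosen large, in this order. In particular $2^\kappa>(9k\kappa)^{2k}$. The choice of $C_3$ ensures that $\kappa$, $m$, $1/\epsilon$ and all absolute constants in the estimates below are at most $\Gamma^{1/10}$.

\section{Upper Bounds}

Section~\ref{sec:scores} extracts spectral information from the doubling hypothesis. Section~\ref{sec:layers} uses it to build the layers, and Section~\ref{sec:frames} fits all the layers into one space.

\subsection{Scores and Radii of Frequencies}\label{sec:scores}

For $r>0$, let $\nu_r$ be the probability measure on $G$ whose density, with respect to Lebesgue or counting measure, is proportional to $\exp(-\psi(x)/r^2-\|x\|_X)$. The \emph{score} of a frequency at scale $r$ is
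\[
s_r(\omega)=r^{-2}\int h_\omega(x)^2\dif\nu_r(x).
\]
Although the score is an average, it controls $h_\omega$ in the worst case.

\begin{lemma}\label{lem:score}
For every $r>0$ the following hold.
\begin{enumerate}
\item[(i)] $\int s_r\dif\mu\le\kappa$.
\item[(ii)] $h_\omega(x)\le6r\sqrt{s_r(\omega)}$ for every $\omega$ and every $x\in B_r$.
\item[(iii)] Fix $\omega_1,\dots,\omega_m$ and $0<\tau\le r$. Suppose that any two distinct points $x,y$ of a set $P\subseteq B_r$ satisfy $h_{\omega_i}(x-y)>6\tau\sqrt{s_\tau(\omega_i)}$ for some $i$. Then $\log|P|\le CL(r/\tau)^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:score}.
\end{proof}

We sort frequencies by their \emph{radius}
\[
a(\omega)=\inf\{|x|_K/h_\omega(x):x\in T,\ h_\omega(x)>0\}\in[0,\infty].
\]
This function is upper semicontinuous, hence measurable. If $a(\omega)>0$, then $h_\omega(x)\le|x|_K/a(\omega)$ on $T$. At scales well below their radii, the phases of all frequencies together have few degrees of freedom.

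\begin{lemma}\label{lem:flat}
On the set $\{\omega:a(\omega)>\kappa r\}$, the functions $\omega\mapsto\theta_\omega(x)$ with $x\in B_r$ span a space of dimension less than $\kappa$.
\end{lemma}
\begin{proof}
Otherwise there are $\omega_1,\dots,\omega_\kappa$ in this set such that the vectors $\Theta(x)=(\theta_{\omega_i}(x))_{i\le\kappa}$, $x\in B_r$, span $\R^\kappa$. By \eqref{eq:htheta}, their entries are less than $\pi/(2\kappa)$ in absolute value. Choose $x_1,\dots,x_\kappa\in B_r$ for which $|\det(\Theta(x_1),\dots,\Theta(x_\kappa))|$ exceeds half of its supremum.

All subset sums of the $x_i$ have $\|\cdot\|_{(r)}\le\kappa$. Since $2^\kappa>(9k\kappa)^{2k}$, Lemma~\ref{lem:cover} gives a nonzero $c\in\{-1,0,1\}^\kappa$ with $\|\sum_ic_ix_i\|_{(r)}\le1/2$. Then $x=2\sum_ic_ix_i$ lies in $B_r$. The vector $2\sum_ic_i\Theta(x_i)$ is congruent to $\Theta(x)$ modulo $2\pi$ and has entries in $(-\pi,\pi)$, so it equals $\Theta(x)$. Replacing some $x_i$ with $c_i\ne0$ by $x$ doubles the absolute value of the determinant, a contradiction.
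\end{proof}

\begin{lemma}\label{lem:mass}
For every $t>0$, we have $\mu\{\omega:a(\omega)\le t\}\le C\kappa^3t^2$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:mass}.
\end{proof}

\subsection{Layers of Fourier Features}\label{sec:layers}

Put $t_j=\Gamma^{2-j}$. For $j\ge1$, let $\Omega_j=\{\omega:t_{j+1}<a(\omega)\le t_j\}$, and let $\mu_j$ be the restriction of $\mu$ to $\Omega_j$. We first sparsify each $\mu_j$ on its own.

\begin{lemma}\label{lem:band}
For each $j\ge1$ there is a measure $\sigma_j$ on at most $m$ points of $\Omega_j$, of total mass at most $10\mu(\Omega_j)$, such that for all $x\in T$,
\[
|\psi_{\sigma_j}(x)-\psi_{\mu_j}(x)|\le
\begin{cases}
\epsilon\,\psi_{\mu_j}(x)&\text{if }|x|_K\le t_{j+2},\\
\epsilon\,\psi(x)&\text{if }t_{j+2}<|x|_K\le t_{j-1}.
\end{cases}
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:band}.
\end{proof}

An atom of weight $b^2$ corresponds to a circle of radius $b$, and the moving frames will need a bound on its curvature $1/b$. The measure $\sigma_j$ may have tiny atoms. We cannot discard them, because their contributions can add up over many values of $j$. The next lemma postpones them, without accumulating error, to a layer in which they are no longer tiny.

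\begin{lemma}\label{lem:layers}
Let $\bar m=2m$ and $u_j=t_{j+4}=\Gamma^{-2-j}$. There are frequencies $\omega_{ji}$ and amplitudes $b_{ji}$, for $j\ge1$ and $i\le\bar m$, such that
\begin{equation}\label{eq:layer}
a(\omega_{ji})>\Gamma^3u_j,\qquad b_{ji}\ge u_j,\qquad \Big(\sum_ib_{ji}^2\Big)^{1/2}\le\Gamma^5u_j,
\end{equation}
and, for all $x\in T$,
\begin{equation}\label{eq:sparse}
\sum_{j\ge1}\sum_{i\le\bar m}b_{ji}^2\,h_{\omega_{ji}}(x)^2\in(1\pm C\epsilon)\,\psi(x).
\end{equation}
\end{lemma}

\begin{proof}
\emph{Construction.} Write $\sigma_j=\sigma_j^++\sigma_j^-$, where $\sigma_j^+$ consists of the atoms of weight at least $u_j^2$. We maintain a pool $\lambda_j$ of postponed atoms, starting with $\lambda_0=0$.

At step $j$, the measure $\lambda_{j-1}+\sigma_j^-$ is supported on $\{a>t_{j+1}\}$. By Lemma~\ref{lem:flat}, the constant function and the functions $\omega\mapsto\theta_\omega(x)^2$, $x\in B_{t_{j+2}}$, span a space of dimension at most $\kappa^2$ there. By Carath\'eodory's theorem for cones, some measure on at most $\kappa^2$ of the same atoms gives all these functions the same integrals. Write that measure as $\alpha_j+\lambda_j$, where $\alpha_j$ consists of the atoms of weight at least $u_j^2$. Thus
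\begin{equation}\label{eq:pool}
q_{\lambda_{j-1}}+q_{\sigma_j^-}=q_{\alpha_j}+q_{\lambda_j}\qquad\text{on }B_{t_{j+2}}.
\end{equation}
The mass of $\lambda_j$ is at most $\kappa^2t_{j+4}^2$. The mass of $\alpha_j$ is at most $\kappa^2t_{j+3}^2+mt_{j+4}^2\le2\kappa^2t_{j+3}^2$.

Next we thin out $\alpha_j$. Let $\ell$ be the leverage score, with respect to $\alpha_j$, of the span of the functions $\omega\mapsto\theta_\omega(x)$, $x\in B_{t_{j+2}}$. Keep each atom $\omega$ of weight $w$ independently with probability
\[
p=\min\{1,\ C\epsilon^{-2}(w\ell(\omega)+1/\kappa)\log\kappa\},
\]
and give it weight $w/p$. These probabilities are at least $1/\kappa$ and sum to at most $C\epsilon^{-2}\kappa\log\kappa$. By Fact~\ref{fact:chernoff} and Markov's inequality, some outcome $\alpha_j'$ has at most $m$ atoms and satisfies $q_{\alpha'_j}\in(1\pm\epsilon)q_{\alpha_j}$ on $B_{t_{j+2}}$. Its atoms have weight at least $u_j^2$, and its mass is at most $2\kappa^3t_{j+3}^2$.

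Layer $j$ lists the atoms of $\sigma_j^+$ and $\alpha_j'$, with the square roots of their weights as amplitudes. We pad it to length $\bar m$ with the frequency $0$, whose radius is infinite, at amplitude $u_j$. By Lemma~\ref{lem:mass}, the total weight is at most $C\kappa^3t_j^2+\bar mu_j^2\le t_{j-1}^2$. This proves \eqref{eq:layer}.

\emph{Accuracy.} If $\psi(x)=0$, both sides of \eqref{eq:sparse} vanish. Otherwise choose $n\ge1$ with $t_{n+1}<|x|_K\le t_n$. All functions below are evaluated at $x$. We first compare $\sum_j\psi_{\sigma_j}$ with $\psi$.
\begin{itemize}
\item Frequencies with $a>t_1=\Gamma$ contribute at most $\psi/\Gamma^2$ to $\psi$.
\item By Lemma~\ref{lem:band}, the indices $j\le n-2$ have total error at most $\epsilon\psi$, and each $j\in\{n-1,n,n+1\}$ has error at most $\epsilon\psi$.
\item By Lemma~\ref{lem:mass}, the measures $\mu_j$ and $\sigma_j$ with $j\ge n+2$ have total mass at most $C\kappa^3t_{n+2}^2\le\epsilon\psi$.
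\end{itemize}
Hence $\sum_j\psi_{\sigma_j}\in(1\pm C\epsilon)\psi$.

It remains to compare $\sum_j\psi_{\sigma_j^-}$ with $\sum_j\psi_{\alpha_j'}$. The measures with $j\ge n-1$ have total mass at most $C(\kappa^3+m)t_{n+2}^2\le\epsilon\psi$. If $n\ge3$, then \eqref{eq:pool} telescopes over the remaining indices:
\[
\sum_{j\le n-2}q_{\sigma_j^-}-\sum_{j\le n-2}q_{\alpha_j}=q_{\lambda_{n-2}}\le\pi^2\kappa^2t_{n+2}^2\le\epsilon\psi .
\]
For these indices $q_{\alpha_j'}\in(1\pm\epsilon)q_{\alpha_j}$. Moreover, every atom involved has $h_\omega(x)\le1/\Gamma$. So by \eqref{eq:htheta}, passing from $\theta_\omega^2$ to $h_\omega^2$ costs only a factor $1\pm\Gamma^{-2}$. This proves \eqref{eq:sparse}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}: Sharing Coordinates between Layers}\label{sec:frames}

Split the layers into seven classes according to $j\bmod7$. Fix one class and renumber its layers $1,2,\dots$, so that now $u_{j+1}=\Gamma^{-7}u_j$. Set $u_0=\Gamma^7u_1$. We parametrize layer $j$ by arc length:
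\[
z_j:\R^{\bar m}\to\C^{\bar m},\qquad z_j(y_j)=\big(b_{ji}\,e^{\ii y_{ji}/b_{ji}}\big)_{i\le\bar m}.
\]
Let $\partial_v$ denote the derivative in direction $v$. By \eqref{eq:layer},
\begin{equation}\label{eq:z}
\|z_j\|\le\Gamma^{-2}u_{j-1},\qquad\|\partial_vz_j\|=\|v\|,\qquad\|\partial_v\partial_wz_j\|\le\|v\|\|w\|/u_j .
\end{equation}
A function of $y_1,y_2,\dots$ is \emph{periodic} if it has period $2\pi b_{ji}$ in each variable $y_{ji}$. For $x\in G$, put
\[
Y_j(x)=(b_{ji}\langle\omega_{ji},x\rangle)_i,\qquad \Theta_j(x)=(b_{ji}\theta_{\omega_{ji}}(x))_i .
\]
These two vectors agree modulo the periods. Let $V_0=\{0\}$ and
\[
V_j=\operatorname{span}\{(\Theta_1(x),\dots,\Theta_j(x)):x\in B_{u_j}\}\subseteq(\R^{\bar m})^j .
\]
By Lemma~\ref{lem:flat} and \eqref{eq:layer}, $\dim V_j\le\kappa$. Since $B_{u_{j+1}}\subseteq B_{u_j}$, we also have $V_{j+1}\subseteq V_j\oplus\R^{\bar m}$.

\begin{lemma}[Moving frames]\label{lem:frames}
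Let $D_0=\kappa+2\bar m$. There are real-linear maps $U_j:\C^{\bar m}\to\R^{D_0}$ of norm at most $1$, depending smoothly and periodically on $y_1,\dots,y_{j-1}$, with the following property. Let $F_j=\sum_{i\le j}U_iz_i$. At every point, for all $j\ge0$, $v\in V_j$ and $w\in\C^{\bar m}$:
\begin{enumerate}
\item[(a)] $\|\partial_v^2F_j\|\le2\|v\|^2/u_j$ and $\|\partial_vU_{j+1}\|\le600\|v\|/u_j$;
\item[(b)] $\|\partial_vF_j+U_{j+1}w\|\in(1\pm4/\Gamma)\sqrt{\|v\|^2+\|w\|^2}$.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:frames}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $X$ is bounded, so that we may assume the convex case of Section~\ref{sec:prelim}. Take $L=\lceil C_3\log(k/\epsilon)\rceil$. For the fixed class, let $F(x)$ be the series $\sum_{j\ge1}U_jz_j$ evaluated at $y_j=Y_j(x)$. It converges uniformly by \eqref{eq:z}.

Let $x,x'\in X$ and $r=|x-x'|_K$. If $r=0$, then all phases of $x$ and $x'$ agree, and $F(x)=F(x')$. Otherwise put $\Delta_j=z_j(Y_j(x))-z_j(Y_j(x'))$. We have $\|\Delta_j\|^2=\sum_ib_{ji}^2h_{\omega_{ji}}(x-x')^2$, so $\sum_j\|\Delta_j\|^2\le2r^2$ by \eqref{eq:sparse}.

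Let $n\ge0$ be the number of indices $j\ge1$ with $u_j\ge\Gamma r$, and let
\[
v=(\Theta_1(x-x'),\dots,\Theta_n(x-x'))\in V_n .
\]
By \eqref{eq:htheta} and \eqref{eq:layer}, $\|v\|^2\in(1\pm1/\Gamma)\sum_{j\le n}\|\Delta_j\|^2$. In particular $\|v\|\le2r$. Put $y=(Y_1(x'),\dots,Y_n(x'))$. By periodicity, the values of $F_n$ and $U_{n+1}$ at $x$ are their values at $y+v$. Therefore $F(x)-F(x')$ equals
\[
\partial_vF_n(y)+U_{n+1}(y)\Delta_{n+1}
\]
plus three error terms:
\begin{itemize}
\item the Taylor remainder of $F_n$, of norm at most $\|v\|^2/u_n\le4r/\Gamma$, by (a);
\item the term $(U_{n+1}(y+v)-U_{n+1}(y))\,z_{n+1}(Y_{n+1}(x))$, of norm at most $600\Gamma^{-2}\|v\|\le r/\Gamma$, by (a) and \eqref{eq:z};
\item the layers $j\ge n+2$, of total norm at most $2\sum_{j\ge n+2}\|z_j\|\le4\Gamma^{-2}u_{n+1}\le4r/\Gamma$.
\end{itemize}
The last bound also applies to $\sum_{j\ge n+2}\|\Delta_j\|$. Now (b) gives
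\[
\Big|\,\|F(x)-F(x')\|^2-\sum_j\|\Delta_j\|^2\Big|\le Cr^2/\Gamma .
\]
Let $f$ be the concatenation of the maps $F$ of the seven classes. By \eqref{eq:sparse}, $\|f(x)-f(x')\|^2\in(1\pm C\epsilon)r^2$. The dimension is $7(\kappa+4m)=O(\epsilon^{-2}k\log^7(k/\epsilon))$.

If $X$ is unbounded, fix $x_0\in X$ and embed the intersections of $X$ with larger and larger balls around $x_0$. Passing to a subset does not increase the doubling dimension. Translate each embedding so that it sends $x_0$ to $0$. All images then lie in a ball of radius $3$. By Tychonoff's theorem the embeddings have a pointwise cluster point, which is an $\epsilon$-embedding of $X$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
By Schoenberg's theorem~\cite{Sch38}, $K_s(x)=\exp(-s\varrho(x,0)^2)$ is a shift-invariant kernel for every $s>0$. On a Euclidean ball $X$, the ratio $\dist_{K_s}/(\sqrt{2s}\,\varrho)$ tends to $1$ uniformly as $s\to0$. So for small $s$ we have $\ddim_{K_s}(X)\le2k$, and Theorem~\ref{thm:main}, with error $\epsilon/10$ and followed by rescaling, embeds $(X,\varrho)$. Let the ball grow and take a pointwise cluster point as above; the images of each fixed point stay bounded.
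\end{proof}

\section{Lower Bounds}\label{sec:lb}

\begin{proof}[Proof of Theorem~\ref{thm:lb}]
(i) The image of a set of diameter $r$ lies in a ball of radius $3r/2$. This ball is covered by $25^D$ balls of radius $r/8$, whose preimages have diameter at most $r/2$. Hence $\ddim_K(X)\le D\log_225\le5D$.

(ii) Here $\min\{1,\|x\|_1\}\le\psi(x)\le2\|x\|_1$. A set of kernel diameter at most $r<1$ has $\ell_1$-diameter at most $r^2$. It splits into $C^d$ sets of $\ell_1$-diameter at most $r^2/8$, and these have kernel diameter at most $r/2$. For $r\ge1$, split all of $X$ into cubes of side at most $1/(8d)$. So $\ddim_K(X)=O(d\log(2+d\Delta))$ for every $\Delta$.

When $\Delta\ge d\epsilon^{-4}$, the set $X\cap\epsilon^{-1}\Z^d$ has $n\ge\Delta^{3d/4}\ge\epsilon^{-3}$ points, and $\log n=\Omega(\ddim_K(X))$. Its kernel distances all lie in $(1\pm\epsilon)\sqrt2$. Alon~\cite{Alon03} proved that $n$ points with all distances in $[1,1+\eta]$, where $\eta\ge n^{-1/2}$ is below an absolute constant, need $\Omega(\log n/(\eta^2\log(1/\eta)))$ Euclidean dimensions. Apply this with $\eta=C\epsilon$.

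(iii) Assume $\gamma\le1/2$, and write $\asymp$ for equality up to absolute constant factors. The hypothesis gives $\sum_{i\le m}b_i^2h_{\omega_i}(x)^2\asymp x$ on $[\gamma^2,1]$. The average of $h_\omega^2$ over $[t,2t]$ is $\asymp\min\{1,\omega^2t^2\}$. Hence, for $\gamma^2\le t\le1/2$,
\[
\sum_{i\le m}g_i(t)\asymp1,\qquad\text{where }g_i(t)=b_i^2\min\{1/t,\ \omega_i^2t\}.
\]
Sum this over the $\Omega(\log(1/\gamma))$ powers of two in that range. On them each $g_i$ is $O(1)$ and decays geometrically on either side of its peak, so it contributes $O(1)$ in total. Thus $m=\Omega(\log(1/\gamma))$.
\end{proof}

\section{Beyond Existence: Oblivious Embeddings with Fast Evaluation}

\paragraph{Nested Fourier Features.}
With finitely many layers we can afford a small error in each, and the frames can be products of plane rotations.

\begin{proof}[Proof of Theorem~\ref{thm:explicit}]
Take $L=\lceil C_3\log(kJ/\epsilon)\rceil$, so that $\Gamma\ge J$, and fix a class as in Section~\ref{sec:frames}. We define linear isometries $A_j:V_j\to\R^{D_0}$ and $P_j:\C^{\bar m}\to\R^{D_0}$ recursively, starting from $A_0=0$. Choose $P_{j+1}$ with range orthogonal to $A_jV_j$, which is possible since $\dim V_j\le\kappa$. Then set
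\[
A_{j+1}(v,v')=A_jv+P_{j+1}(\ii v')\qquad\text{for }(v,v')\in V_{j+1}\subseteq V_j\oplus\R^{\bar m}.
\]
Let $R_j=R_j(y_j)$ be the orthogonal map that multiplies the $i$-th complex coordinate in the range of $P_j$ by $e^{\ii y_{ji}/b_{ji}}$ and fixes the orthogonal complement. Put $U_j=R_1\cdots R_{j-1}P_j$.

We verify (a) and (b) of Lemma~\ref{lem:frames} for $j\le J$. The product rule gives $\|\partial_vU_{i+1}\|\le2\|v\|/u_i$ and $\|\partial_v^2U_{i+1}\|\le4\|v\|^2/u_i^2$. Together with \eqref{eq:z}, this yields
\[
\|\partial_v^2F_j\|\le\|v\|^2\sum_{i\le j}\Big(\frac8{u_{i-1}}+\frac1{u_i}\Big)\le\frac{2\|v\|^2}{u_j},
\]
which proves (a). Next, $R_{j+1}$ fixes $A_jV_j$ pointwise, and $P_{j+1}\partial_{v'}z_{j+1}=R_{j+1}P_{j+1}(\ii v')$. By induction, every $v=(v_1,\dots,v_j)\in V_j$ satisfies $\sum_{i\le j}U_i\partial_{v_i}z_i=R_1\cdots R_jA_jv$. Hence
\[
\partial_vF_j+U_{j+1}w=R_1\cdots R_j(A_jv+P_{j+1}w)+\sum_{i\le j}(\partial_vU_i)z_i .
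\]
The first term has norm $\sqrt{\|v\|^2+\|w\|^2}$. The second has norm at most $2J\Gamma^{-2}\|v\|\le2\|v\|/\Gamma$. This proves (b).

Now repeat the proof of Theorem~\ref{thm:main} with $F_J$ in place of the infinite series. We have $u_J\le\Gamma^{4-7J}<\gamma$, so a pair at distance $r\ge\gamma$ has $n<J$, and the proof is unchanged. Finally, with $b_j=(b_{ji})_i$,
\[
F_J=R_1\big(P_1b_1+R_2(P_2b_2+\cdots+R_JP_Jb_J)\big).
\]
Each layer takes $O(dm)$ operations for the phases and $O(D_0^2)$ for the rotation. Here $d\le k\le D_0$ is the dimension after the reduction of Section~\ref{sec:prelim}; if that reduction is not trivial, we take the input to be given in the reduced coordinates.
\end{proof}

\paragraph{Finite-Precision Inputs.}
On a grid, few scales are occupied, however small the kernel distances may be.

\begin{proof}[Proof of Theorem~\ref{thm:jl}]
We are in the grid case with $k=\max\{2,d\log_2(N+1)\}$ and $T=\{-N,\dots,N\}^d$. Let $\mathcal R$ be the set of powers of two $r$ such that $r/2<|x|_K\le r$ for some $x\in T$. We may assume that it is nonempty. Taking every third element of $\mathcal R$ gives $x_1,\dots,x_M\in T$ with $M\ge|\mathcal R|/3$ and $0<|x_{i+1}|_K\le|x_i|_K/4$. By subadditivity, their subset sums are distinct. Hence $2^M\le(2MN+1)^d\le(4M)^k$, and $|\mathcal R|=O(k\log k)$.

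Put $p=\sum_{r\in\mathcal R}s_r$ and $Z=\int p\dif\mu$. By Lemma~\ref{lem:score}, $Z=O(k^2\log^2k)$, and $h_\omega(x)^2\le144\,p(\omega)\psi(x)$ for all $x\in T$ and $\mu$-almost all $\omega$. If $\omega$ has law $p\dif\mu/Z$, then $Zh_\omega(x)^2/p(\omega)$ has mean $\psi(x)$ and is at most $144Z\psi(x)$. By the Chernoff bound and a union bound over $T$, some sample of $O(\epsilon^{-2}Z\log|T|)=O(\epsilon^{-2}k^3\log^2k)$ frequencies gives a weighted Fourier map that is an $\epsilon$-embedding of the grid.

Compose this map with a Gaussian matrix with $D=O(\epsilon^{-2}\log(1/\delta))$ rows, which preserves the norm of any fixed vector within $1\pm\epsilon$ with probability $1-\delta$~\cite{JL84,DG03}. The evaluation time is $O((d+D)\epsilon^{-2}k^3\log^2k)$.
\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:cover}}\label{app:cover}

In the convex case, John's theorem gives an ellipsoid $E$ centered at $0$ and a point $c$ with $c+E\subseteq\overline X\subseteq c+dE$. Let $\|\cdot\|_X$ have unit ball $2dE$. The set $\{\|x\|_X\le s\}$ is covered by $(9ds)^d$ translates of $\frac12E$.

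In the grid case, let $\|x\|_X=\|x\|_\infty/N$. The set $\{\|x\|_X\le s\}$ is covered by $(5s)^d$ cubes of side $N/2$.

In both cases $X-X\subseteq T$. Each piece of the cover, intersected with $G$, has $\|\cdot\|_X$-diameter at most $1/2$ and is a translate of a subset of $X$. Its points with $|x|_K\le sr$ form a set of kernel diameter at most $2sr$. By shift invariance and the doubling hypothesis, this set splits into at most $2^{k\lceil\log_2(4s)\rceil}\le(8s)^k$ sets of kernel diameter at most $r/2$. Finally, $(9ds)^d(8s)^k\le(9ks)^{2k}$. \qed

\section{Proof of Lemma~\ref{lem:score}}\label{app:score}

Write $W(x)=\psi(x)/r^2+\|x\|_X$, and let $\vol$ denote Lebesgue or counting measure.

(i) We have $W\le2$ on $B_r$, and $0<\vol(B_r)<\infty$ by continuity. So the normalizing constant of $\nu_r$ is at least $e^{-2}\vol(B_r)$. For $s\ge1$, the set $\{W\le s\}$ lies in $\{\|x\|_{(r)}\le s\}$, which is covered by $(9ks)^{2k}$ translates of $B_r$. Hence
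\[
\nu_r\{s-1<W\le s\}\le e^{3-s}(9ks)^{2k}.
\]
This is at most $e^{-s/2}$ once $s\ge Ck\log k$. By Fubini's theorem,
\[
\int s_r\dif\mu=r^{-2}\int\psi\dif\nu_r\le\int W\dif\nu_r\le\kappa .
\]

\emph{A shift inequality.} Let $x\in T$ and $\mathbf x=(x,\dots,x)\in G^n$. We claim that every measurable $A=-A\subseteq G^n$ satisfies
\begin{equation}\label{eq:shift}
\nu_r^{\otimes n}(A+\mathbf x)\ge e^{-n(\psi(x)/r^2+1)}\,\nu_r^{\otimes n}(A).
\end{equation}
Let $g$ be the density of $\nu_r^{\otimes n}$. By symmetry, $A+\mathbf x$ and $A-\mathbf x$ have the same measure. So the left side equals $\frac12\int_A(g(\xi+\mathbf x)+g(\xi-\mathbf x))\dif\xi$, which is at least $\int_A\sqrt{g(\xi+\mathbf x)g(\xi-\mathbf x)}\dif\xi$. In each coordinate, \eqref{eq:par} and the triangle inequality give
\[
\tfrac12\big(W(\xi_l+x)+W(\xi_l-x)\big)\le W(\xi_l)+\psi(x)/r^2+1,
\]
and \eqref{eq:shift} follows.

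(ii) Put $t=r\sqrt{s_r(\omega)}$, so that $t^2=\int h_\omega^2\dif\nu_r$. The symmetric set $A=\{h_\omega\le2t\}$ has measure at least $3/4$. For $x\in B_r$, \eqref{eq:shift} gives $\nu_r(A+x)\ge\frac34e^{-2}\ge\frac1{10}$. On $A+x$ we have $h_\omega\ge h_\omega(x)-2t$. Therefore $h_\omega(x)\le(2+\sqrt{10})t\le6t$.

(iii) Put $c_i=3\tau\sqrt{s_\tau(\omega_i)}$, so that $\nu_\tau\{h_{\omega_i}>c_i\}\le1/9$. Let $A$ be the set of $\xi\in G^n$ such that, for every $i\le m$, more than half of the indices $l$ satisfy $h_{\omega_i}(\xi_l)\le c_i$. This set is symmetric. By Hoeffding's inequality and a union bound, $\nu_\tau^{\otimes n}(A)\ge1/2$ for some $n\le C\log m\le CL$.

Suppose that $\xi+\mathbf x=\xi'+\mathbf y$ with $\xi,\xi'\in A$. For each $i$, some index $l$ works for both $\xi$ and $\xi'$, and then $h_{\omega_i}(x-y)=h_{\omega_i}(\xi_l'-\xi_l)\le2c_i$. Hence the sets $A+\mathbf x$, $x\in P$, are disjoint. By \eqref{eq:shift} at scale $\tau$, each has measure at least $\frac12\exp(-n(r^2/\tau^2+1))$. This bounds $|P|$ as claimed. \qed

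\section{Proof of Lemma~\ref{lem:mass}}\label{app:mass}

We first check that $a(\omega)>0$ on the support of $\mu$. For such $\omega$, the equality $|x|_K=0$ implies $h_\omega(x)=0$. This settles the grid case, where $T$ is finite. In the convex case, suppose that $|x_n|_K/h_\omega(x_n)\to0$ with $x_n\in T$. After passing to a subsequence, $x_n\to x$ with $|x|_K=0$. Replacing $x_n$ by $x_n-x$ changes neither the numerator nor the denominator. But $h_\omega(y)\le\|\omega\|\|y\|$, so by \eqref{eq:nondeg} the ratio is bounded below near $0$, a contradiction.

By summing a geometric series, it now suffices to show $\mu(\Omega)\le C\kappa^3t^2$ for $\Omega=\{t/2<a\le t\}$. Put $r=t/(2\kappa)$. Let $\ell$ be the leverage score on $(\Omega,\mu)$ of the span of the functions $\omega\mapsto\theta_\omega(x)$, $x\in B_r$. By Lemma~\ref{lem:flat}, $\int_\Omega\ell\dif\mu\le\kappa$. Each $\omega\in\Omega$ has a witness $x\in T$ with
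\[
|x|_K<2t\,h_\omega(x)\le4t .
\]
If $|x|_K>r$, then $h_\omega(x)>1/(4\kappa)$ and $x\in B_{4t}$. Lemma~\ref{lem:score}(ii) gives $s_{4t}(\omega)\ge(96\kappa t)^{-2}$. By Lemma~\ref{lem:score}(i), such $\omega$ have measure at most $C\kappa^3t^2$.

If $|x|_K\le r$, then outside a null set, \eqref{eq:htheta} and \eqref{eq:lev} give
\[
0<h_\omega(x)^2\le\ell(\omega)\cdot\tfrac{\pi^2}4\psi(x)\le\pi^2t^2\ell(\omega)\,h_\omega(x)^2 .
\]
So $\ell(\omega)\ge(\pi t)^{-2}$, and such $\omega$ have measure at most $\pi^2\kappa t^2$. \qed

\section{Proof of Lemma~\ref{lem:band}}\label{app:band}

Assume $\mu(\Omega_j)>0$. By Lemma~\ref{lem:flat}, the functions $\omega\mapsto\theta_\omega(x)$, $x\in B_{t_{j+2}}$, span a space of dimension at most $\kappa$ on $\Omega_j$. Let $\ell=\|e\|^2$ be its leverage score with respect to $\mu_j$. Let $\mathcal S$ be the set of the $4L+1$ powers of two in $[t_{j+3},t_{j-1}]$, and put
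\[
p=\ell+\sum_{\tau\in\mathcal S}s_\tau,\qquad Z=\int p\dif\mu_j\le6L\kappa,\qquad\beta^2=6L\kappa/m .
\]
We have $p>0$ on $\Omega_j$, because $h_\omega\not\equiv0$ there and $\nu_\tau$ has full support. Draw $\omega_1,\dots,\omega_m$ independently from $p\dif\mu_j/Z$, and let $\sigma_j$ give $\omega_i$ the weight $w_i=Z/(mp(\omega_i))$. Then $\E\sigma_j=\mu_j$, and
\begin{equation}\label{eq:weights}
w_i\ell(\omega_i)\le\beta^2,\qquad w_is_\tau(\omega_i)\le\beta^2\quad(\tau\in\mathcal S).
\end{equation}
We show that each of the three requirements fails with probability at most $1/10$. For the total mass, this is Markov's inequality.

\emph{Small distances.} Apply Fact~\ref{fact:chernoff} to the matrices $w_ie(\omega_i)e(\omega_i)^\top$. With probability at least $9/10$, we get $q_{\sigma_j}\in(1\pm\epsilon/2)q_{\mu_j}$ on all of $B_{t_{j+2}}$. On this set $h_\omega\le1/\Gamma$ for all $\omega\in\Omega_j$, so \eqref{eq:htheta} gives the first case of the lemma.

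\emph{Intermediate distances.} Fix a power of two $r\in(t_{j+2},t_{j-1}]$, and let
\[
\mathcal E_r=\E\sup_{x\in B_r}|\psi_{\sigma_j}(x)-\psi_{\mu_j}(x)| .
\]
Put $\phi(x)=(\sqrt{w_i}\,h_{\omega_i}(x))_{i\le m}$ and $R=\sup_{x\in B_r}\|\phi(x)\|$. By symmetrization,
\[
\mathcal E_r\le2\,\E\sup_{x\in B_r}\Big|\sum_i\xi_i\phi_i(x)^2\Big|,
\]
where the $\xi_i$ are independent uniform signs. Condition on the frequencies. The process on the right has subgaussian increments with respect to $2R\|\phi(x)-\phi(y)\|_\infty$.

By Lemma~\ref{lem:score}(ii) and \eqref{eq:weights}, the set $\phi(B_r)$ lies within $\ell_\infty$-distance $6\beta r$ of $\phi(0)=0$. Also $|\phi_i(x)-\phi_i(y)|\le\sqrt{w_i}\,h_{\omega_i}(x-y)$. The scales $\tau=r/2,r/4,\dots,r/\Gamma$ all belong to $\mathcal S$. For each of them, Lemma~\ref{lem:score}(iii) and \eqref{eq:weights} therefore give an $\ell_\infty$-net of $\phi(B_r)$ of radius $6\beta\tau$ and size at most $\exp(CL(r/\tau)^2)$.

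Chain through these $L$ nets. By the maximal inequality for subgaussian variables, the links at scale $\tau$ contribute at most $CR\beta\tau\cdot\sqrt L\,r/\tau=C\sqrt L\,\beta rR$ in expectation. If $\phi(y)$ is the point of the last net closest to $\phi(x)$, the remainder is at most
\[
\sum_i|\phi_i(x)^2-\phi_i(y)^2|\le\frac{6\beta r}{\Gamma}\cdot2R\sqrt m\le\beta rR .
\]
Hence $\mathcal E_r\le CL^{3/2}\beta r\,\E R$. Now $\mathcal E_r$ is finite and $\E R^2\le r^2+\mathcal E_r$. Since $L^{3/2}\beta\le1$, it follows that $\mathcal E_r\le CL^{3/2}\beta r^2$.

There are $3L$ values of $r$, so the choice of $m$ gives $\sum_r\mathcal E_r/r^2\le CL^{5/2}\beta\le\epsilon/40$. With probability at least $9/10$, the error on $B_r$ is thus at most $\epsilon r^2/4$ for every such $r$. Given $x$, use the value of $r$ with $r/2<|x|_K\le r$. This proves the second case. \qed

\section{Proof of Lemma~\ref{lem:frames}}\label{app:frames}

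For a vector $v=(v_1,v_2,\dots)$ with at least $j$ blocks, define
\[
[v]_j^2=\sum_{i\le j}4^{i-j}\|v_i\|^2 .
\]
This is a Euclidean norm on $(\R^{\bar m})^j$ that discounts older layers. We will use
\begin{equation}\label{eq:bracket}
[v]_j\le2[v]_{j+1},\qquad\|v_{j+1}\|\le[v]_{j+1}\le\|v\|,\qquad\sum_{i\le j}[v]_i^2\le2\|v\|^2 .
\end{equation}
Put $c=600$ and $\eta=\Gamma^{-2}$. Together with $F_j$, we construct a smooth periodic $D_0\times(D_0-\dim V_j)$ matrix $N_j(y_1,\dots,y_j)$. The induction hypothesis is that, at every point and for all $v,w\in V_j$,
\begin{align}
\big|\,\|\partial_vF_j\|^2-\|v\|^2\big|&\le\Gamma^{-1}\textstyle\sum_{i\le j}[v]_i^2,\tag{I1}\\
\|\partial_v\partial_wF_j\|&\le2[v]_j[w]_j/u_j,\tag{I2}\\
N_j^\top N_j=I,\qquad N_j^\top\partial_vF_j=0,\qquad\|\partial_vN_j\|&\le c[v]_j/u_j.\tag{I3}
\end{align}
For $j=0$, take $F_0=0$ and $N_0=I$. Assume the hypothesis for $j$. Abbreviate $u=u_j$ and $z=z_{j+1}$, so that $\|z\|\le\eta u$ by \eqref{eq:z}.

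\paragraph{Step 1: Smoothing the frame.}
Write $N_j=(U\ \,U')$, where $U$ has $2\bar m$ columns; this is possible since $\dim V_j\le\kappa$. Let $g$ be a standard Gaussian vector in $(V_j,[\cdot]_j)$, so that $\E[g]_j\le\sqrt\kappa$. Define
\[
U_{j+1}(y)=\tilde U(y)=\E\,U(y+\eta ug).
\]
This is smooth and periodic, and has norm at most $1$. For $v,w\in V_j$ we claim
\begin{gather}
\|\tilde U-U\|\le c\eta\sqrt\kappa,\qquad\|\partial_v\tilde U\|\le\frac{c[v]_j}u,\qquad\|\partial_v\partial_w\tilde U\|\le\frac{c[v]_j[w]_j}{\eta u^2},\label{eq:smooth}\\
\|\tilde U^\top\partial_vF_j\|\le2\eta\sqrt\kappa\,[v]_j,\qquad\|(\partial_v\tilde U)^\top\partial_vF_j\|\le\frac{3[v]_j^2}u.\label{eq:normal}
\end{gather}
The first two bounds in \eqref{eq:smooth} follow from (I3). For the third, Gaussian integration by parts gives
\[
\partial_w\partial_v\tilde U(y)=(\eta u)^{-1}\,\E\big(\langle g,w\rangle_j\,\partial_vU(y+\eta ug)\big),
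\]
where $\langle\cdot,\cdot\rangle_j$ is the inner product of $[\cdot]_j$, and $\E|\langle g,w\rangle_j|\le[w]_j$.

For \eqref{eq:normal}, let $y'=y+\eta ug$. By (I2), $\|\partial_vF_j(y)-\partial_vF_j(y')\|\le2\eta[g]_j[v]_j$. Since $U(y')^\top\partial_vF_j(y')=0$, averaging gives the first bound. Differentiating the identity $U^\top\partial_vF_j=0$ gives $(\partial_vU)^\top\partial_vF_j=-U^\top\partial_v^2F_j$. Hence
\[
\|\partial_vU(y')^\top\partial_vF_j(y)\|\le\frac{2[v]_j^2}u+\frac{c[v]_j}u\cdot2\eta[g]_j[v]_j ,
\]
and averaging gives the second bound.

\paragraph{Step 2: First derivatives.}
We prove (I1) and (I2) for $F_{j+1}=F_j+\tilde Uz$ on the space $V^+=V_j\oplus\R^{\bar m}$, which contains $V_{j+1}$. For $\bar v=(v,v')\in V^+$,
\[
\partial_{\bar v}F_{j+1}=\partial_vF_j+\tilde U\partial_{v'}z+(\partial_v\tilde U)z .
\]
Expand the squared norm. Use \eqref{eq:normal} for the two cross terms that involve $\partial_vF_j$, and \eqref{eq:smooth} for the others. This gives
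\begin{align*}
&\big|\,\|\partial_{\bar v}F_{j+1}\|^2-\|\partial_vF_j\|^2-\|v'\|^2\big|\\
&\qquad\le2c\eta\sqrt\kappa\,\|v'\|^2+c^2\eta^2[v]_j^2+(4\sqrt\kappa+2c)\,\eta\,[v]_j\|v'\|+6\eta[v]_j^2\ \le\ \Gamma^{-1}[\bar v]_{j+1}^2 ,
\end{align*}
where the last step uses \eqref{eq:bracket}. Adding this to (I1) for $j$ proves (I1) for $j+1$. The new error involves only the discounted norm of $\bar v$, which is why the errors are summable.

\paragraph{Step 3: Second derivatives.}
For $\bar v=(v,v')$ and $\bar w=(w,w')$ in $V^+$,
\[
\partial_{\bar v}\partial_{\bar w}F_{j+1}=\tilde U\partial_{v'}\partial_{w'}z+\partial_v\partial_wF_j+(\partial_v\partial_w\tilde U)z+(\partial_v\tilde U)\partial_{w'}z+(\partial_w\tilde U)\partial_{v'}z .
\]
Put $\Pi=[\bar v]_{j+1}[\bar w]_{j+1}$. The first term has norm at most $\Pi/u_{j+1}$, by \eqref{eq:z}. The others have total norm at most $(8+8c)\Pi/u\le\Pi/u_{j+1}$, by (I2), \eqref{eq:smooth} and \eqref{eq:bracket}. This proves (I2) for $j+1$.

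\paragraph{Step 4: The new normal frame.}
The space $\mathcal V=V^+\oplus\R^{\bar m}\oplus\R^{D_0-\dim V_j-2\bar m}$ has dimension $D_0$. At each point, define a linear map $M:\mathcal V\to\R^{D_0}$ by
\[
M(\bar v,p,p')=\partial_{\bar v}F_{j+1}+U(\ii\,\partial_pz)+U'p' .
\]
By \eqref{eq:smooth}, $M$ is within $2c\eta\sqrt\kappa$ in operator norm of the map
\[
(\bar v,p,p')\mapsto\partial_vF_j+U(\partial_{v'}z+\ii\,\partial_pz)+U'p' .
\]
By (I3), this last vector has squared norm $\|\partial_vF_j\|^2+\|v'\|^2+\|p\|^2+\|p'\|^2$. So by (I1) and \eqref{eq:bracket}, the singular values of $M$ lie in $[1/2,2]$. For $\bar w=(w,w')\in V^+$, Step 3, \eqref{eq:z} and (I3) give
\[
\|\partial_{\bar w}M\|\le\frac{2[\bar w]_{j+1}}{u_{j+1}}+\frac{\|w'\|}{u_{j+1}}+\frac{c[w]_j}u\le\frac{4[\bar w]_{j+1}}{u_{j+1}} .
\]
Let $S$ be a fixed linear isometry from $\R^{D_0-\dim V_{j+1}}$ onto the orthogonal complement of $V_{j+1}$ in $\mathcal V$. Put
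\[
H=(M^{-1})^\top S,\qquad N_{j+1}=H(H^\top H)^{-1/2}.
\]
Then $N_{j+1}$ is smooth and periodic, with orthonormal columns. For $\bar v\in V_{j+1}$ we have $H^\top\partial_{\bar v}F_{j+1}=S^\top(\bar v,0,0)=0$.

It remains to bound the derivative of $N_{j+1}$. Write $\partial=\partial_{\bar w}$. The singular values of $H$ lie in $[1/2,2]$. Also $\|\partial H\|\le4\|\partial M\|$ and $\|\partial(H^\top H)\|\le4\|\partial H\|$. For $A\succeq\frac14I$, the formula $A^{-1/2}=\frac2\pi\int_0^\infty(A+s^2I)^{-1}\dif s$ gives $\|\partial(A^{-1/2})\|\le4\|\partial A\|$. Therefore
\[
\|\partial N_{j+1}\|\le(2+32)\|\partial H\|\le136\|\partial M\|\le c\,[\bar w]_{j+1}/u_{j+1}.
\]
This proves (I3) for $j+1$ and completes the induction.

\paragraph{Conclusion.}
Part (a) follows from (I2) and \eqref{eq:smooth}, since $[v]_j\le\|v\|$. For part (b), (I1), (I3) and \eqref{eq:bracket} give
\[
\|\partial_vF_j+Uw\|^2=\|\partial_vF_j\|^2+\|w\|^2\in(1\pm2/\Gamma)(\|v\|^2+\|w\|^2).
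\]
Finally, $\|U_{j+1}-U\|\le c\eta\sqrt\kappa\le1/\Gamma$, which gives (b). \qed

\end{document}
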